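# Exponential Stabilization by Static Output Feedback Survives Restriction to m+1 Actuation Directions for Generic Square Systems with m ≥ 4 Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider linear systems with $m$ inputs and $m$ outputs whose actuator can push in only one of finitely many directions at a time. Assume that $m\ge4$, that the high-frequency gain $CB$ is invertible, and that there is no pole or zero at the origin. Suppose that some linear static output feedback, or more generally some linearly bounded scale-invariant one, is exponentially stabilizing. We prove that every smaller decay rate is then achieved by a memoryless output feedback that uses any prescribed positively spanning set of directions. In particular, $m+1$ directions suffice, with no passivity or frequency-domain inequality. Sufficiently fine logarithmic magnitudes give exponential input-to-state stability, and uniform magnitudes give exponential practical stability. The feedback depends on the plant, and the proof gives no bound on its complexity. For a family of non-minimum-phase plants, $m+1$ directions suffice, whereas logarithmic nearest-action control with any scalar gain needs more than $e^{m/5}$.

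## 1. Introduction

Actuators such as piston pumps and thrusters deliver a discrete set of inputs, often in one of a few directions. At least $m+1$ directions are needed to span $\mathbb R^m$ positively. Almuzakki, Jayawardhana and Tanwani [2] showed that this many suffice for the practical stabilization of observable passive systems. Their law, nearest-action control (NAC), has no memory: it applies the available action closest to $-y$. In [1], each direction is equipped with uniformly or logarithmically spaced magnitudes. The aim is exponential convergence with a number of directions linear in $m$, under a circle-type condition.

Behind that work lies a general question. *If a plant can be stabilized by static output feedback, can it still be stabilized without memory when only $m+1$ directions are available?* NAC does not settle it. Its error has a large component orthogonal to $y$, which the sector condition of [1] does not control (Remark 2). Section 4 gives plants on which it needs exponentially many directions.

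The established methods for discrete inputs do not settle the question either. Quantized control keeps the relative error small [3, 4, 5], as does the recent theory of homogeneous quantizers [6]. On $\mathbb R^m$, a fixed relative error below one already takes exponentially many directions. Simplex sliding-mode control [7] and patchy feedback [8] need few actions but measure the state. Relaxation [9] and dither [10] produce averages of actions by fast switching, which requires a clock or an internal state.

We answer the question affirmatively for square systems with $m\ge4$ in which $A$, $CB$ and $G(0)$ are invertible. Theorem 1 is a relaxation theorem for static output feedback. For these systems, any open, scale-invariant requirement on finite-horizon trajectories that excludes equilibria can be met with the prescribed directions, provided that some linearly bounded scale-invariant law meets it. Theorem 2 deduces exponential input-to-state stability (ISS). To our knowledge, no earlier result gives this for memoryless output feedback without a passivity-type or minimum-phase assumption. Both results are existence theorems, and they do not cover $m=2,3$.

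The idea is to use the motion of the output as the clock for fast switching. The difficulty is that the unmeasured state may stop this clock or make the output slide along a switching surface. We exclude both by making the gains and switching surfaces so rough that a moving output cannot follow them, and by ensuring that the output cannot rest. The successive fast oscillations are borrowed from convex integration [11, 12, 13], and the rough functions are of Weierstrass type. The robustness argument is standard [9, 14].

Section 2 contains the setting and the basic lemmas. Section 3 proves the main results, Section 4 gives the example, and Section 5 concludes.

## 2. Preliminaries and Problem Formulation

**Notation:** The Euclidean norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. The convex hull is $\operatorname{conv}$, and "a.e." refers to time. We often use the fact that two absolutely continuous functions that agree on a measurable set have equal derivatives a.e. on it.

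### 2.1. Feedback laws and specifications

Consider
$$\dot x=Ax+Bu,\qquad y=Cx,\tag{1}$$
with $x\in\mathbb R^n$, $u,y\in\mathbb R^m$ and $G(s)=C(sI-A)^{-1}B$. We assume the following.

- **(A0)** $m\ge4$, and the matrices $A$, $CB$ and $G(0)$ are invertible.

For $n\ge m\ge4$, this holds on an open dense set of systems. Replacing $y$ by $(CB)^{-1}y$, we assume $CB=I$, so that
$$\dot y=CAx+u.\tag{2}$$
Put $L=G(0)^{-1}$. Then $Ly$ is the input at the equilibrium with output $y$.

Fix $\Lambda>1$. A Borel map $\kappa:\mathbb R^m\to\mathbb R^m$ is an *admissible law* if, for some $c$ and all $y$,
$$\kappa(\Lambda y)=\Lambda\kappa(y),\qquad \|\kappa(y)\|\le c\|y\|.\tag{3}$$
Every linear law is admissible. We will define laws on sets that meet each orbit of $y\mapsto\Lambda y$ at most once, and extend them by (3). Since trajectories of (1) can be rescaled, it suffices to analyze them on such sets.

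*Solutions for $\kappa$* are understood in Krasovskii's sense, which includes all sliding motions:
$$u(t)\in\overline\kappa(y(t))\ \text{ a.e.},\qquad \overline\kappa(y):=\bigcap_{\epsilon>0}\overline{\operatorname{conv}}\{\kappa(y'):\|y'-y\|\le\epsilon\}.$$
They exist from every initial state and are forward complete [9].

A *specification* is an open set $\mathcal G\subset C([0,T];\mathbb R^n)$ that satisfies $\Lambda\mathcal G=\mathcal G$ and contains no constant function. The main example, for $\gamma>0$, is
$$\mathcal G=\{x:\ \|x(T)\|<e^{-\gamma T}\|x(0)\|\}.\tag{4}$$
A law *meets* $\mathcal G$ if all its solutions with $x(0)\ne0$ belong to $\mathcal G$.

All sequences $(\kappa_N)$ of laws below have a common constant in (3). A *limit trajectory* is a uniform limit $x$, along a subsequence, of solutions $x_N$ for $\kappa_N$ on $[0,T]$. The inputs $u_N$ then converge weakly to the input $u$ of $x$. Mazur's lemma gives $u(t)\in\mathcal H(y(t))$ a.e., where
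$$\mathcal H(y):=\bigcap_{M\ge1}\overline{\operatorname{conv}}\{\kappa_N(y'):N\ge M,\ \|y'-y\|\le1/M\}.$$
Since $\mathcal H(0)=\{0\}$, times at which $y=0$ will need no further attention.

**Lemma 1.** *Let $\kappa$ meet $\mathcal G$. Suppose that every limit trajectory of $(\kappa_N)$ is a solution for $\kappa$, as happens when $\mathcal H\subset\overline\kappa$. Then $\kappa_N$ meets $\mathcal G$ for all large $N$.*

*Proof.* Otherwise there are solutions $x_N\notin\mathcal G$ for infinitely many $N$, which we rescale so that $1\le\|x_N(0)\|\le\Lambda$. By Gronwall's inequality and the Arzelà–Ascoli theorem, they have a limit trajectory $x$. It is a solution for $\kappa$ with $x(0)\ne0$. But $x\notin\mathcal G$, because $\mathcal G$ is open. ∎

Hence a law continues to meet $\mathcal G$ after each of the following operations:

- adding an admissible law whose constant in (3) is small enough;
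- sampling on a sufficiently fine scale-invariant partition;
- smoothing by $y\mapsto\int\kappa(y+\epsilon\|y\|z)\varrho(z)\,dz$, with a mollifier $\varrho$ and small $\epsilon$.

### 2.2. Uniformly and logarithmically extended action sets

Let $\mathcal U=\{u_1,\dots,u_p\}\subset\mathbb R^m$ be a set of unit vectors. We assume the following.

- **(A1)** $0\in\operatorname{int}(\operatorname{conv}\mathcal U)$.

This is possible with $p=m+1$. As in [1], the extended action sets are
$$\mathcal U_u^\lambda=\{k\lambda u_i:k\in\mathbb Z_{\ge0},\ i\le p\}\quad(\lambda>0),$$
$$\mathcal U_l^\lambda=\{0\}\cup\{\lambda^ku_i:k\in\mathbb Z,\ i\le p\}\quad(\lambda>1).$$
For either set $\mathcal W$, let $\phi_{\mathcal W}(z)$ be a point of $\mathcal W$ nearest to $z$.

A *table* is an admissible law with values in $\bigcup_i\mathbb R_{\ge0}u_i$ that is constant on each of finitely many boxes partitioning $\{1\le\|y\|_\infty<\Lambda\}$. Our controllers have the form $u=\phi_{\mathcal W}(q(y))$, where $q$ is a table.

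### 2.3. Moving and resting outputs

Put $\Phi(\xi)=\sum_{j=1}^m2^j\cos\xi_j$. This function is nonconstant on every line $s\mapsto\xi+s\beta$. Indeed, if $\omega$ is a nonzero value of $|\beta_j|$, the coefficient of $e^{\mathrm i\omega s}$ is $\frac12\sum_{|\beta_j|=\omega}2^je^{\pm\mathrm i\xi_j}$, and its largest term outweighs all the others. By analyticity, $\Phi$ is nonconstant on every segment.

**Lemma 2.** *There is a continuous map $W:\mathbb R^m\to[-1,1]^m$ with the following property. Let $y(t),a(t)\in\mathbb R^m$ and $b(t)\in\mathbb R$ be locally Lipschitz on an open set of times. Then $\dot y=0$ a.e. on*
$$\mathcal T=\{t:\ a(t)\ne0,\ \langle a(t),W(y(t))\rangle=b(t)\}.$$

*Proof.* Let $n_k=2^{k^2}$ and
$$W_r(y)=c_0\sum_{k\ge1,\ k\equiv r\ (\mathrm{mod}\ m)}n_k^{-1/2}\,\Phi(n_ky),$$
with $c_0>0$ small. Suppose that $t_0\in\mathcal T$ is a density point with $\dot y(t_0)=\beta\ne0$. Choose $r$ with $a_r(t_0)\neq0$. For $k\equiv r$ and $s\in[0,1]$, set
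$$D_k(s)=n_k^{1/2}\big\langle a(t_0),\,W(y(t_0+s/n_k))-W(y(t_0))\big\rangle .$$
A term of index $l<k$ contributes $O((n_l/n_k)^{1/2})$, and a term of index $l>k$ contributes $O((n_k/n_l)^{1/2})$. Pass to a subsequence along which $n_ky(t_0)\to\xi$ modulo $2\pi\mathbb Z^m$. Then, uniformly in $s$,
$$D_k(s)\to c_0a_r(t_0)\big(\Phi(\xi+s\beta)-\Phi(\xi)\big).$$
On the other hand, $D_k(s)=O(n_k^{-1/2})$ whenever $t_0+s/n_k\in\mathcal T$, because $a$ and $b$ are Lipschitz. The measure of these $s$ tends to one. So $\Phi$ is constant on a segment, a contradiction. ∎

The next lemma uses the part of $y$ that the switching does not directly affect as a clock.

**Lemma 3.** *Let $O\subset\mathbb R^m$ be open and let $\kappa$ be continuous on $O$. Let $E$ be a subspace and $\pi$ the orthogonal projection onto $E^\perp$. Let $F:O\times\mathbb R\to\mathbb R^m$ be bounded and 1-periodic in its second argument. For each $y$, let it be continuous at $(y,s)$ for all but finitely many $s\in[0,1]$. Suppose that, on $O$,*
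$$F(y,s)-\kappa(y)\in E,\qquad\int_0^1F(y,s)\,ds=\kappa(y),\qquad\kappa_N(y)=F\big(y,N\Phi(N\pi y)\big).$$
*Then every limit trajectory satisfies, for a.e. $t$ with $y(t)\in O$,*
$$u=\kappa(y)\qquad\text{or}\qquad\pi(CAx+\kappa(y))=0.\tag{5}$$

*Proof.* Let $I$ be a compact interval on which $y\in O$ and $\beta:=\pi(CAx+\kappa(y))\ne0$. By (2), for large $N$ we have $\pi\dot y_N=\pi(CAx_N+\kappa(y_N))$ on $I$. These functions are continuous and converge uniformly to $\beta$.

Take intervals $[t_N,t_N+1/N]\subset I$ with $t_N\to t_*$. Along a subsequence, the functions
$$\varphi_N(s)=\Phi\big(N\pi y_N(t_N+s/N)\big)$$
converge in $C^1[0,1]$ to $\Phi(\xi+s\beta(t_*))$ for some $\xi$. This limit has finitely many critical points. Changing variables away from them shows that the distribution of $N\varphi_N$ modulo 1 tends to the uniform one.

Whenever $N\varphi_N(s)$ stays a fixed distance from the exceptional phases of $F$ at $y(t_*)$, we have, uniformly,
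$$u_N(t_N+s/N)=F\big(y(t_*),N\varphi_N(s)\big)+o(1).$$
Therefore the mean of $u_N$ over $[t_N,t_N+1/N]$ tends to $\kappa(y(t_*))$. As the intervals were arbitrary, $u_N$ converges weakly to $\kappa(y)$ on $I$. ∎

**Lemma 4.** *Consider a trajectory of (1) with bounded input, and let $\nu(y)\in\mathbb R^m$ and $b(y)\in\mathbb R$ be locally Lipschitz for $y\ne0$. Suppose that $y\ne0$, $\dot y=0$ and $\langle\nu(y),u\rangle=b(y)$ a.e. on a measurable set $\mathcal T$. Then $\langle\nu(y),Ly\rangle=b(y)$ a.e. on $\mathcal T$.*

*Proof.* The vector $\xi=x+A^{-1}BLy$ lies in $\ker C$. By (2), a.e. on $\mathcal T$,
$$u=Ly-CA\xi,\qquad\dot\xi=A_0\xi,\qquad A_0:=(I-BC)A.$$
The map $A_0$ sends $\ker C$ to itself and is injective there. Indeed, $A\xi=Bw$ and $C\xi=0$ imply $G(0)w=0$, hence $\xi=0$.

Let $f_k=\langle\nu(y),CAA_0^k\xi\rangle$. Since $\dot y=0$, we have $\dot f_k=f_{k+1}$ a.e. on $\mathcal T$. Moreover, $f_0=\langle\nu(y),Ly\rangle-b(y)$ there, so $\dot f_0=0$. By induction, $f_k=0$ a.e. on $\mathcal T$ for all $k\ge1$. The Cayley–Hamilton theorem, applied to the invertible map $A_0|_{\ker C}$, gives $f_0=0$. ∎

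## 3. Stabilization with a Prescribed Set of Directions

**Theorem 1.** *Assume (A0) and (A1). If some admissible law meets a specification $\mathcal G$, then some table meets $\mathcal G$.*

**Theorem 2.** *Assume (A0) and (A1). Suppose that all solutions for some admissible law, for instance $u=Ky$, satisfy $\|x(t)\|\le c_0e^{-\gamma_0t}\|x(0)\|$. Let $0<\gamma<\gamma_0$. Then there are a table $q$ and constants $c_1,c_2,T_s>0$ and $\lambda_0>1$ such that the loop $u=\phi_{\mathcal W}(q(y))+\Delta$ satisfies*
$$\|x(t)\|\le c_1e^{-\gamma t}\|x(0)\|+c_2\big(\|\Delta_{[0,t]}\|_\infty+\omega\big)\tag{6}$$
*for every locally essentially bounded disturbance $\Delta$, in each of the following cases:*

1. *$\mathcal W=\mathcal U_l^\lambda$ with $1<\lambda\le\lambda_0$, and $\omega=0$;*
2. *$\mathcal W=\mathcal U_u^\lambda$ with any $\lambda>0$, and $\omega=\lambda/2$.*

*The estimate holds for all Krasovskii solutions. It also holds under sample-and-hold with sampling intervals at most $T_s$, in which case the commanded action lies in $\mathcal W$ at all times.*

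**Remark 1.** Theorem 1 also preserves transients. If $A+BKC$ is invertible and $\eta>0$ is small, the condition
$$\max_{0\le t\le T}\|x(t)-e^{(A+BKC)t}x(0)\|<\eta\|x(0)\|$$
is a specification. Some table therefore reproduces every trajectory of the linear loop with this accuracy.

The proof of Theorem 1 modifies the law finitely many times, each time preserving $\mathcal G$. We first move its values far from the steady-state input $Ly$. We then write them as convex combinations of actions and remove the actions one at a time.

### 3.1. Moving away from the steady-state input

**Proposition 1.** *Assume (A0), and let some admissible law meet $\mathcal G$. For every $R>0$ there is an admissible law $\kappa$, smooth for $y\ne0$, that meets $\mathcal G$ and satisfies $\|\kappa(y)\|\ge R\|y\|$.*

*Proof.* By Lemma 1 we may start from a law $\kappa$ that is smooth for $y\ne0$. Put $w(y)=\kappa(y)-Ly$. Then $w(y)\ne0$ for $y\ne0$, since otherwise $-A^{-1}BLy$ would be a nonzero constant solution.

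*One twist.* Let $E$ be a two-dimensional subspace, $J$ a quarter turn of $E$, and $w=w_E+w_\perp$ the orthogonal splitting. Let $\theta:\mathbb R^m\setminus\{0\}\to[0,1]$ be locally Lipschitz with $\theta(\Lambda y)=\theta(y)$. Suppose that $\theta$ vanishes on some sphere $\|y\|=r$ and wherever $w_\perp=0$. Set
$$O=\{y:\ r<\|y\|<\Lambda r,\ \theta(y)>0\}.$$
For $y\in O$, let $P(y)$ be the orthogonal projection onto $(E+\mathbb Rw_\perp(y))^\perp$. It is nonzero because $m\ge4$. On $O$ define
$$\kappa^\delta=\kappa+\delta\,\theta\,PW,\qquad F(y,s)=\kappa^\delta(y)+\Big(\frac{\theta}{\sin\theta}\,e^{\theta\operatorname{tri}(s)J}-I\Big)w_E(y),$$
where $\operatorname{tri}$ is the 1-periodic triangle wave with range $[-1,1]$. The mean of $F$ is $\kappa^\delta$. Fix $\delta>0$ so small that $\kappa^\delta$ meets $\mathcal G$, and define $\kappa_N$ as in Lemma 3. Where $\theta=0$, all these laws are taken equal to $\kappa$. They are continuous, and $\mathcal H(y)=\{\kappa^\delta(y)\}$ at those points.

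Consider a limit trajectory, and let $\mathcal T$ be the set of times with $y\in O$ and $\pi(CAx+\kappa^\delta(y))=0$. On $\mathcal T$,
$$\delta\,\theta(y)P(y)W(y)=-P(y)\big(CAx+\kappa(y)\big).$$
Lemma 2, applied to the rows of this identity, gives $\dot y=0$ a.e. on $\mathcal T$. Both modifications of $\kappa$ are orthogonal to $w_\perp$, so $\langle w_\perp,u\rangle=\langle w_\perp,\kappa\rangle$. Lemma 4 then gives $\|w_\perp\|^2=\langle w_\perp,\kappa-Ly\rangle=0$ a.e. on $\mathcal T$. Hence $\mathcal T$ is a null set. By Lemmas 3 and 1, $\kappa_N$ meets $\mathcal G$ for large $N$.

Fix such an $N$ and smooth $\kappa_N$. Up to an arbitrarily small relative error in $w$, we have multiplied $w_E$ by $\theta/\sin\theta\ge1$, rotated it by at most $\theta$, and left $w_\perp$ unchanged.

*One round.* By compactness, there are planes $E_1,\dots,E_k$ such that each unit vector has a projection of squared length in $[\frac13,\frac23]$ on one of them. Choose a Lipschitz function $\chi:[0,1]\to[0,1]$ with $\chi=1$ on $[\frac14,\frac34]$ and $\chi(1)=0$. Choose Lipschitz functions $\zeta_1,\zeta_2:\mathbb R\to[0,1]$ of period $\log\Lambda$, each having a zero, with $\max(\zeta_1,\zeta_2)=1$. Perform the $2k$ twists
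$$E=E_j,\qquad\theta=\theta_0\,\chi\big(\|w_E\|^2/\|w\|^2\big)\,\zeta_l(\log\|y\|)$$
in succession, always using the current $w$.

Each twist changes $w$ by at most $3\theta_0\|w\|$. Take $\theta_0$, depending only on $k$, so small that $w/\|w\|$ moves by less than $1/24$ during the round. Then, for each $y\neq0$, one of the twists has $\theta(y)=\theta_0$ and $\|w_E\|^2\ge\frac14\|w\|^2$. Apart from the arbitrarily small errors, that twist multiplies $\|w(y)\|^2$ by at least
$$1+\tfrac14\big(\theta_0^2/\sin^2\theta_0-1\big)>1,$$
and the other twists do not decrease it.

A round therefore multiplies $\min_{y\ne0}\|w(y)\|/\|y\|$ by at least a fixed factor greater than one. Finitely many rounds prove the claim. ∎

### 3.2. Partitions along which the output cannot slide

Triangulate the boundary of $\operatorname{conv}\mathcal U$ using the vertices $u_i$. We write $\tau$ for the index set of a simplex, and $\sigma$ for that of a maximal simplex. Thus $|\sigma|=m$, and $(u_i)_{i\in\sigma}$ is a basis.

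Put $v_i=r_iu_i$ with $r_i>0$, and define $\nu_\sigma$ by $\langle\nu_\sigma,v_i\rangle=1$ for $i\in\sigma$. Choose the $r_i$ so that
$$\langle\nu_\sigma,G(0)u_i\rangle\ne0\qquad\text{for all }\sigma\text{ and all }i\in\sigma.\tag{7}$$
This only requires $(1/r_1,\dots,1/r_p)$ to avoid finitely many hyperplanes. Let
$$\mathcal S_\tau=\operatorname{conv}\{v_i:i\in\tau\},\qquad\mathcal S=\bigcup_\tau\mathcal S_\tau,\qquad Z_{ij}=G(0)\operatorname{span}\{v_i,v_j\}.$$
By (A1), every $v\in\mathbb R^m$ has a unique expression $v=\sum_ib_i(v)v_i$ with nonnegative *weights* supported on a simplex. The weights are Lipschitz in $v$. The *support* of $v$ is $\{i:b_i(v)>0\}$.

Take $\kappa_*$ from Proposition 1 and put $h(y)=\sum_ib_i(\kappa_*(y))$. For large $R$,
$$h(y)>\langle\nu_\sigma,Ly\rangle\qquad\text{for all }y\ne0\text{ and all }\sigma.\tag{8}$$
The function $h$ is fixed from now on.

The *order* of a law is the largest support size of its values. We call an admissible law $\kappa$:

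- *facial* if, for every $y\ne0$, there is a $\tau$ with $\overline\kappa(y)\subset h(y)\mathcal S_\tau$;
- *separated* if there is an $\epsilon>0$ such that $\operatorname{dist}(y,Z_{ij})\ge\epsilon\|y\|$ whenever $i\ne j$ both lie in the support of $\kappa(y)$;
- *cellular* if it satisfies (C1)–(C3) below.

**(C1)** $\mathbb R^m\setminus\{0\}$ is partitioned into finitely many Borel *cells* and their dilates by powers of $\Lambda$, and $\kappa/h$ is constant on each cell.

**(C2)** The cell boundaries lie in a relatively closed set $\Gamma=\Lambda\Gamma\subset\mathbb R^m\setminus\{0\}$. Every Lipschitz curve has zero derivative a.e. while it is in $\Gamma$.

**(C3)** Every $y\ne0$ has a neighborhood on which $\kappa/h$ takes values in a single $\mathcal S_\tau$.

Note that $\kappa_*$ is facial.

**Lemma 5.** *If a facial law meets $\mathcal G$, then so does a cellular law of no larger order, with arbitrarily small cells near the shell $\{1\le\|y\|\le\Lambda\}$. It can be taken separated if the original law is separated.*

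*Proof.* First replace the weights $b_i$ of $\kappa/h$ by
$$\frac{\max(b_i-\delta,0)}{\sum_j\max(b_j-\delta,0)}.$$
For small $\delta$ this preserves $\mathcal G$, and it does not enlarge supports. It also gives (C3), since near any $y\ne0$ the original weights outside some $\tau$ are less than $\delta$.

Next, cover the shell by finitely many sets
$$O_l=\{y:\ \|y-y_l\|+\tfrac\epsilon2W_1(y)<\epsilon\},$$
with centers $y_l$ in the shell. The $l$-th cell is $O_l$ minus all dilates of $O_1,\dots,O_{l-1}$. On it, use the law $h(y)\kappa(y_l)/h(y_l)$. Let $\Gamma$ consist of the level sets $\|y-y_l\|+\frac\epsilon2W_1(y)=\epsilon$ and their dilates. Lemma 2 gives (C2). For small $\epsilon$, the law meets $\mathcal G$ by Lemma 1, satisfies (C3) by a Lebesgue number argument, and retains separation. ∎

For a cellular law, put $d(y)=\operatorname{dist}(y,\Gamma)$.

**Lemma 6.** *(a) Along any trajectory with bounded input, the times at which $y\ne0$, $\dot y=0$ and $u\in h(y)\mathcal S$ form a null set.*

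*(b) Let $\kappa$ be cellular. Suppose that on every cell, with $\tau$ the support of $\kappa$ there,*
$$\operatorname{dist}\big(\kappa_N(y),h(y)\mathcal S_\tau\big)\le c\,d(y),\tag{9}$$
*where $c$ is independent of $N$. Then, for $y\in\Gamma$, the sets $\mathcal H(y)$ and $\overline{\kappa_N}(y)$ lie in a single $h(y)\mathcal S_{\tau'}$. Every limit trajectory spends zero time in $\Gamma$.*

*Proof.* If $u\in h(y)\mathcal S_\sigma$, then $\langle\nu_\sigma,u\rangle=h(y)$. So (a) follows from Lemma 4 and (8). The first claim of (b) follows from (C3) and (9). The second then follows from (C2) and (a). ∎

Thanks to (b), we can modify the law on each cell independently. Before removing actions, we must deal with the planes $Z_{ij}$, on which a combination of $v_i$ and $v_j$ could hold the output at rest.

**Proposition 2.** *Under the hypotheses of Theorem 1, some separated cellular law meets $\mathcal G$.*

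*Proof.* Apply Lemma 5 to $\kappa_*$ to obtain a cellular law $\kappa$. For a cell with support $\tau$, choose $\sigma\supset\tau$. The matrix $L$ is invertible. Hence, if the cells are small enough, there is an $i\in\sigma$ such that the $i$-th coordinate of $Ly$ in the basis $(v_j)_{j\in\sigma}$ does not vanish on the closure of the cell. Among the planes indexed by pairs in $\sigma$, that closure can meet only those in
$$Z=\bigcup_{j\in\sigma\setminus\{i\}}Z_{ij}.$$

If $i\notin\tau$ or $\tau=\{i\}$, leave the cell unchanged. Otherwise pick $l\in\tau\setminus\{i\}$. Label the components of $W$ by $\sigma$, and on the cell set
$$\kappa^\delta=\kappa+\delta\,d\sum_{r\in\sigma\setminus\{l\}}(1+W_r)(v_r-v_l).$$
For small $\delta$, these values lie in $h\mathcal S_\sigma$ and $\kappa^\delta$ meets $\mathcal G$. Obtain $\kappa_N$ from $\kappa^\delta$ by moving the whole weight of $v_i$ to $v_l$ wherever $\operatorname{dist}(y,Z)\le1/N$. Each $\kappa_N$ is separated and satisfies (9). By Lemma 6(b), it is facial.

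A limit trajectory spends zero time in $\Gamma$. In a cell, off $\Gamma\cup Z$, it satisfies $u=\kappa^\delta(y)$. It remains to consider the set $\mathcal T$ of times at which $y$ lies in a modified cell and in $Z_{ij}\setminus\Gamma$.

Let $Y=Z_{ij}+\mathbb R(v_i-v_l)$. Then $\dim Y\le3\le m-1$, and $Y\not\subset\nu_\sigma^\perp$ by (7). Consequently $\nu_\sigma^\perp\not\subset Y$. The vectors $v_r-v_l$ span $\nu_\sigma^\perp$, so there is an $a\perp Y$ for which the numbers $\langle a,v_r-v_l\rangle$ are not all zero.

A.e. on $\mathcal T$, we have $\dot y\in Z_{ij}$ and $u-\kappa^\delta(y)\in\mathbb R(v_i-v_l)$. Thus (2) gives
$$\delta\,d(y)\sum_r\langle a,v_r-v_l\rangle\big(1+W_r(y)\big)=-\langle a,CAx+\kappa(y)\rangle.$$
Lemma 2 gives $\dot y=0$ a.e. on $\mathcal T$, and Lemma 6(a) shows that $\mathcal T$ is null. By Lemma 1, $\kappa_N$ meets $\mathcal G$ for large $N$. Apply Lemma 5 once more. ∎

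### 3.3. Reduction to one direction at a time

*Proof of Theorem 1.* Let $\kappa$ be a separated cellular law that meets $\mathcal G$. If its order is at least three, we modify all cells whose support has at least three elements. If its order is two, we modify all cells whose support has two elements.

In such a cell, with support $\tau$, choose distinct $i,j\in\tau$ and put $E=\mathbb R(v_i-v_j)$. If $|\tau|\ge3$, let $e=v_l-v_i$ for a third index $l\in\tau$. If $|\tau|=2$, let $e=v_i$. In both cases $\pi e\ne0$. On the cell set
$$\kappa^\delta=\kappa+\delta\,d\,W_1\,e=\sum_{r\in\tau}\beta_r(y)v_r.$$
For small $\delta$, all $\beta_r$ are positive and $\kappa^\delta$ meets $\mathcal G$. For $0\le s<1$ define
$$F(y,s)=\sum_{r\in\tau\setminus\{i,j\}}\beta_rv_r+(\beta_i+\beta_j)\begin{cases}v_i,&s<\beta_i/(\beta_i+\beta_j),\\ v_j,&\text{otherwise,}\end{cases}$$
and extend it periodically. Its mean is $\kappa^\delta$, and $F-\kappa^\delta\in E$. Let $\kappa_N(y)=F(y,N\Phi(N\pi y))$ on the cell. Then (9) holds, so limit trajectories spend zero time in $\Gamma$.

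Off $\Gamma$, apply Lemma 3. On the set $\mathcal T$ where the second alternative in (5) holds,
$$\delta\,d(y)W_1(y)\,\pi e=-\pi\big(CAx+\kappa(y)\big).$$
By Lemma 2, $\dot y=0$ a.e. on $\mathcal T$. We show that $\mathcal T$ is null.

- If $|\tau|\ge3$, then $u\in h(y)\mathcal S_\tau$, and Lemma 6(a) applies.
- If $|\tau|=2$, then $u\in\operatorname{span}\{v_i,v_j\}$. Apply Lemma 4 to a basis of vectors orthogonal to this span, with $b=0$. It gives $y\in Z_{ij}$ a.e. on $\mathcal T$, which separation forbids.

By Lemma 1, $\kappa_N$ meets $\mathcal G$ for large $N$, and its order is one less than that of $\kappa$. If the order of $\kappa$ was at least three, $\kappa_N$ is facial and separated, so Lemma 5 allows us to repeat the step.

After finitely many steps we have a law of order one, whose values lie on the rays $\mathbb R_{\ge0}u_i$. Sampling it on a fine partition into boxes gives a table, which meets $\mathcal G$ by Lemma 1. ∎

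### 3.4. Uniform and logarithmic magnitudes

*Proof of Theorem 2.* Choose $T$ with $c_0e^{-\gamma_0T}<e^{-\gamma T}$. By Theorem 1, some table $q$ meets (4). The compactness argument of Lemma 1 gives an $\epsilon>0$ with the following property. Every solution of
$$\dot x\in Ax+B\big(\overline q(Cx+d_1)+d_2\big)\tag{10}$$
with $\|d_1\|,\|d_2\|\le\epsilon\|x(0)\|$ on $[0,T]$ satisfies $\|x(T)\|\le e^{-\gamma T}\|x(0)\|$.

If $z$ lies on one of the rays, then $\|\phi_{\mathcal W}(z)-z\|$ is at most $\frac{\lambda-1}{\lambda+1}\|z\|$ in case 1, and at most $\lambda/2$ in case 2. Put $D=\|\Delta\|_\infty+\omega$, with the norm taken over the horizon in question. Under sampling with small $T_s$, the state differs from its last sample by $O(T_s)(\|x(t)\|+D)$. Every loop in the theorem is therefore of the form (10), with
$$\|d_1(t)\|\le\epsilon'(\|x(t)\|+D),\qquad\|d_2(t)\|\le D+\epsilon'(\|x(t)\|+D),$$
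where $\epsilon'\to0$ as $\lambda_0\to1$ and $T_s\to0$.

For $\epsilon'\le1$, Gronwall's inequality gives $\|x(t)\|\le c(\|x(0)\|+D)$ on $[0,T]$. If $D\le\frac\epsilon2\|x(0)\|$ and $\epsilon'$ is small, the contraction above applies. If $D>\frac\epsilon2\|x(0)\|$, then $\|x(T)\|\le c(1+2/\epsilon)D$. In either case,
$$\|x(T)\|\le e^{-\gamma T}\|x(0)\|+c(1+2/\epsilon)D.$$
Iterating this estimate proves (6). ∎

## 4. Illustrative Example

Consider $m$ identical unstable units that share one actuator:
$$\dot y=8y-2z+u,\qquad\dot z=y+z,\qquad y,z,u\in\mathbb R^m.\tag{11}$$
Here
$$G(s)=\frac{s-1}{s^2-9s+10}\,I,$$
so (A0) holds for $m\ge4$. The feedback $u=-ky$ is stabilizing exactly when $9<k<10$.

**Proposition 3.** *Let $m\ge4$.*

1. *If $\mathcal U$ satisfies (A1), a memoryless output feedback with values in $\mathcal U_l^\lambda$ stabilizes (11) globally and exponentially for all $\lambda$ close to one. If (A1) fails, no control along these directions stabilizes (11). The least number of directions is thus $m+1$.*
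2. *If the NAC loop $u=\phi_{\mathcal U_l^\lambda}(-ky)$ is globally asymptotically stable for some $k>0$ and $\lambda>1$, then $p>e^{m/5}$.*

*Proof.* Consider a single unit with $u=-g(t)y$. Checking the vector field on the boundaries gives two facts.

- If $g\le4$, the cone $\{y\ge z\ge0\}$ is invariant and $z$ is nondecreasing in it. The same holds for any input $u\ge0$.
- If $g\ge10$, the cone $\{0\le y\le-z\}$ is invariant and $z$ is nonincreasing in it.

In either case some solution does not tend to zero.

The first claim of part 1 is Theorem 2. If (A1) fails, there is an $a\ne0$ with $\langle a,u_i\rangle\ge0$ for all $i$. The first fact then applies to $(\langle a,y\rangle,\langle a,z\rangle)$.

For part 2, let $Q$ denote scalar rounding to the nearest power of $\lambda$, convexified at its jumps. For $\eta>0$, the ratio $Q(k\eta)/\eta$ ranges exactly over
$$[k_-,k_+]=\Big[\frac{2k}{\lambda+1},\ \frac{2\lambda k}{\lambda+1}\Big].$$
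With $y$ and $z$ along $-u_1$, the loop reduces to a single unit with this gain. If $10\in[k_-,k_+]$, it has a nonzero equilibrium. If $k_->10$, the second fact applies. Hence $k_+<10$.

Let $\alpha=\min_{\|a\|=1}\max_i\langle a,u_i\rangle$, attained at $a$. This is the radius of the largest centered ball in $\operatorname{conv}\mathcal U$, so $\alpha a$ is a convex combination of the maximizing directions. The loop therefore has sliding solutions with $y=-\eta a$ and $u\in\alpha Q(k\alpha\eta)a$. Their gain is at most $k_+\alpha^2$. The first fact forces $k_+\alpha^2>4$, so $\alpha^2>2/5$.

The $p$ caps $\{a:\langle a,u_i\rangle\ge\alpha\}$ cover the unit sphere. Each has normalized measure at most $e^{-m\alpha^2/2}$ [15, Lemma 2.2]. Therefore $p>e^{m/5}$. ∎

**Remark 2.** The same plant shows that the weak sector condition $k_1\|y\|^2\le\langle\Psi(y),y\rangle\le k_2\|y\|^2$ does not support the circle criterion stated in [1, Theorem 1]. Take $m=2$, $k_1=9.5$, and $k_2$ slightly larger. The frequency-domain hypotheses then hold by continuity. With $J$ a quarter turn, $\Psi(y)=(k_1I+\mu J)y$ lies in the sector for every $\mu$. The poles of the loop $u=-\Psi(y)$ include the roots of
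$$s^2-9s+10+(k_1+\mathrm i\mu)(s-1),$$
and one of them tends to $1$ as $\mu\to\infty$.

## 5. Conclusion

For square linear systems with $m\ge4$ and with $A$, $CB$ and $G(0)$ invertible, restricting the actuator to a positively spanning set of directions does not reduce the supremum of the decay rates achievable by admissible static output feedback. A minimal set of $m+1$ directions with sufficiently fine logarithmic magnitudes is enough, even for plants on which scalar-gain NAC needs exponentially many.

The table may need high gains and very many boxes, and the proof does not quantify $\lambda_0$ or $T_s$. Such bounds, and the cases $m=2$ and $m=3$, remain open.
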